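# How Often Does Kernel DWD Fail? Exact Error Exponents for Bayes Risk Consistency in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance weighted discrimination (DWD) is a family of large-margin classifiers indexed by a power $q>0$. Wang and Zou (2015) proved that DWD with a universal kernel is Bayes risk consistent in probability when $\lambda_n\to0$ and $n\lambda_n\to\infty$. Under the same assumptions, we determine how fast the failure probability vanishes. For every distribution, the probability of missing the Bayes error by $\epsilon$ is at most $\exp\{-nI+o(n)\}$, where $I>0$ is explicit and depends on neither the kernel nor $\lambda_n$. This exponent cannot be improved: generic universal kernels attain it, and so does the Gaussian kernel under generic designs on an interval. For small $\epsilon$, its worst value over all distributions is asymptotic to $3\epsilon^2/8$ when $q\ge1$, but is only of order $\epsilon^{1+1/q}$ when $q<1$. We also show that the tail of the estimation error decays at the speed $n\sqrt{\lambda_n}$, and that this speed is optimal.

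## 1 Introduction

A binary classifier is built from independent pairs $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^p$ and $y_i\in\{-1,1\}$. It is Bayes risk consistent if its misclassification error approaches the smallest possible error as $n$ grows. A user has only one training set, however, and would also like to know the chance that this set produces a poor classifier.

Marron et al. (2007) introduced DWD as an alternative to the support vector machine (SVM) and asked whether it is consistent. Wang and Zou (2015) answered this question for kernel DWD. Their Theorem 1 shows that the failure probability tends to zero, and it leaves two matters open. First, it does not say how small that probability is. Second, it does not distinguish between different powers $q$.

We address both matters without adding assumptions. Theorem 1 below bounds the failure probability by an explicit exponential, and Theorem 2 shows that the exponent is exact. Theorem 3 evaluates it in the worst case and finds a transition at the standard DWD, $q=1$. Theorem 4 gives the optimal speed for the other conclusion of Wang and Zou, which concerns the expected DWD loss. In particular, both of their convergence statements hold almost surely.

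As an illustration, take $q=1$, a Gaussian kernel on a cube, and $\lambda_n=(\log n)/n$. Strong convexity bounds the probability of an excess error $\epsilon$ by a small negative power of $n$. We show that this probability is at most $\exp\{-(3/8+o_\epsilon(1))\epsilon^2n\}$ for large $n$, and that the statement is false with any constant larger than $3/8$.

Section 2 reviews kernel DWD and earlier results. Section 3 derives the error exponent, and Section 4 treats the estimation error. All proofs of lemmas and theorems are in the appendix.

## 2 Review of Kernel DWD and Its Learning Theory

### 2.1 Kernel DWD

Let $\mathcal X\subset\mathbb R^p$ be compact, and let $P$ be the law of $(X,Y)$, with marginal $\mu$. Write
$$\eta(x)=P(Y=1\mid X=x),\qquad m=2\eta-1,\qquad \bar m=E|m(X)|.$$
Let $R(f)$ be the error of $\operatorname{sign}f$, and let $R^\star$ be the Bayes error. However ties are broken,
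$$e(f):=E\big[|m|\,1\{mf<0\}\big]\le R(f)-R^\star\le E\big[|m|\,1\{mf\le0\}\big]\le\bar m. \tag{2.1}$$

Put $c=q/(q+1)$. The generalized DWD loss is $V(v)=1-v$ for $v\le c$, and $V(v)=q^q(q+1)^{-q-1}v^{-q}$ for $v>c$. Its derivative satisfies
$$V'(cu)=-w(u),\qquad w(u)=\max(1,u)^{-(q+1)}.$$
Let $K$ be a continuous kernel whose reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ has norm $\|\cdot\|$. Kernel DWD is
$$\hat f_n=\operatorname*{argmin}_{f\in\mathcal H_K}\Big[\frac1n\sum_{i=1}^nV(y_if(x_i))+\lambda_n\|f\|^2\Big]. \tag{2.2}$$
Comparison with $f=0$ gives $\lambda_n\|\hat f_n\|^2\le1$. By strict convexity, $\hat f_n$ is the unique solution of
$$\hat f_n=\frac1{2n\lambda_n}\sum_{i=1}^ny_i\,w\big(y_i\hat f_n(x_i)/c\big)K(x_i,\cdot). \tag{2.3}$$

**Throughout, $\lambda_n\to0$ and $n\lambda_n\to\infty$.** The kernel is *universal* if $\mathcal H_K$ is dense in $C(\mathcal X)$. Define
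$$\mathcal E(f)=EV(Yf(X)),\qquad \varepsilon_E=\mathcal E(\hat f_n)-\inf_{\mathcal H_K}\mathcal E.$$
For universal $K$, Wang and Zou (2015, Theorem 1) show that the approximation error is zero, and that $\varepsilon_E\to0$ and $R(\hat f_n)\to R^\star$ in probability.

### 2.2 Existing tail bounds

Consistency for general convex losses goes back to Zhang (2004) and Steinwart (2005). The strong convexity bound of Sridharan et al. (2008) gives $\Pr(\varepsilon_E>\epsilon)\le\exp(-Cn\lambda_n\epsilon)$ for large $n$. Fan and Xiang (2019, 2020) study a family of losses containing DWD. They obtain comparison inequalities and, under further assumptions, learning rates.

Clipping the fitted function yields tails that are exponential in $n$ for the SVM (Chen et al., 2004; Steinwart and Christmann, 2008, Chapter 7). That device can be adapted to the misclassification error of DWD, but it does not identify the exponent. The same is true of the classical bound $2\exp(-n\epsilon^2/32)$ for histogram rules (Devroye et al., 1996, Theorem 9.4).

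### 2.3 Error exponents

Following Bahadur (1971), we measure reliability by
$$J(P,\epsilon)=\liminf_{n\to\infty}-\frac1n\log\Pr\{R(\hat f_n)-R^\star\ge\epsilon\},\qquad J^*(\epsilon)=\inf_PJ(P,\epsilon).$$
Exact exponents are known for parametric estimators (Kester and Kallenberg, 1986) and for empirical measures on partitions (Beirlant et al., 2001). Hendel and Feder (2024) study exponents for empirical risk minimization over a fixed class. We know of no earlier exact exponent for a kernel classifier with vanishing regularization.

## 3 The Error Exponent of Kernel DWD

### 3.1 An exponential bound

As is usual for parametric M-estimators, we apply Chernoff's method to the first-order condition. For $t,\kappa\ge0$ and $u,h\in\mathbb R$, define
$$
\begin{aligned}
S(y,u;t,h)&=y\,w(yu)\,(tu-h),\\
\Psi(\eta,u;t,h)&=\eta e^{S(1,u;t,h)}+(1-\eta)e^{S(-1,u;t,h)},\\
L(\eta,h;t,\kappa)&=\sup_{u}\big[\Psi(\eta,u;t,h)+\kappa|m|\,1\{mu\le0\}\big],\qquad m=2\eta-1.
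\end{aligned}
$$
Let $\Lambda(\eta;t,\kappa)=\inf_hL(\eta,h;t,\kappa)$, and set
$$\Gamma(P,\epsilon)=\inf_{t,\kappa\ge0}\big[E\Lambda(\eta(X);t,\kappa)-\kappa\epsilon\big],\qquad I(P,\epsilon)=-\log\max\{\Gamma(P,\epsilon),0\}.$$
Thus $I$ depends only on $q$, $\epsilon$ and the law of $\eta(X)$.

**Lemma 1.** *For $t\ge0$ and $h\in\mathcal H_K$,*
$$\frac1n\sum_{i=1}^nS\big(y_i,\hat f_n(x_i)/c;t,h(x_i)\big)\ge-2\sqrt{\lambda_n}\,\|h\|.$$

**Lemma 2.**

1. *$E\Lambda(\eta(X);t,\kappa)=\inf_hEL(\eta(X),h(X);t,\kappa)$, whether $h$ ranges over bounded measurable functions, continuous functions, or a universal RKHS.*
2. *$\Gamma(P,\cdot)$ is nonincreasing. It is continuous with values in $[0,1]$ on $(0,\bar m)$, and it equals $-\infty$ beyond $\bar m$.*
3. *Suppose $0<\eta<1$ almost surely under $P$, and $0<\epsilon<\bar m$. If the law of $\eta(X)$ under $P_j$ converges weakly to its law under $P$, then $\Gamma(P_j,\epsilon)\to\Gamma(P,\epsilon)$.*

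**Theorem 1.** *For every universal kernel, every $P$ and every $\epsilon>0$,*
$$J(P,\epsilon)\ge I(P,\epsilon).$$

To pass to infinite dimensions without loss in the exponent, the proof combines the perceptron argument of Novikoff (1962) with sample compression (Littlestone and Warmuth, 1986).

**Remark 1.** The proof uses only Lemma 1 and the bound on $\|\hat f_n\|$. It therefore covers any data-dependent choice of $\lambda$ in a deterministic interval $[\underline\lambda_n,\overline\lambda_n]$ with $\overline\lambda_n\to0$ and $n\underline\lambda_n\to\infty$.

### 3.2 Exactness of the exponent

The exponent has a dual description in terms of the most likely misleading sample. An *extension* of $P$ is a law $P^*$ of $(X,U,Y)$ under which $(X,Y)\sim P$, the variable $U$ takes finitely many real values, and $U$ is independent of $Y$ given $X$. As in the theory of Young measures, $U$ represents a rapidly oscillating function of $X$. For functions of $(X,U)$, we compute $e(\cdot)$ under $P^*$. Call a law $Q\ll P^*$ *admissible* if
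$$E_Q[Yw(YU)\mid X]=0,\qquad \rho:=\frac c2E_Q[Yw(YU)U]\ge0. \tag{3.1}$$
For bounded measurable $b$ and $a\in\mathbb R$, put
$$\Phi(b,a)=E_QV\big(Y(b(X)+acU)\big)+\rho a^2.$$
We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 3.**

1. *If $E_{P^*}[|m|1\{mU\le0\}]\ge\epsilon$ and $Q$ is admissible, then $I(P,\epsilon)\le\mathrm{KL}(Q\|P^*)$.*
2. *Let $\eta$ be bounded away from $0$ and $1$, and let $0<\epsilon'<\epsilon$ and $0<\gamma<\Gamma(P,\epsilon)$. There are an extension $P^*$, an equivalent admissible law $Q$, and $\tau>0$ such that $e^{-\mathrm{KL}(Q\|P^*)}>\gamma$ and*
$$\Phi(b,a)\le\Phi(0,1)+\tau\ \text{ and }\ |f-b-acU|\le\tau\ \text{a.s.}\quad\Longrightarrow\quad e(f)>\epsilon'. \tag{3.2}$$

**Theorem 2.** *In each of the following cases,*
$$J(P,\epsilon)=I(P,\epsilon)\qquad\text{for all }0<\epsilon<\bar m.$$

1. *$P$ is any law with $\mu$ nonatomic and $0<\eta<1$ almost surely. The kernel belongs to a certain dense $G_\delta$ subset of the continuous kernels under the uniform norm, all of whose members are universal.*
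2. *$K(x,x')=e^{-\sigma(x-x')^2}$ on $[0,1]$ with any $\sigma>0$, and $\eta:[0,1]\to(0,1)$ is any continuous function. The marginal $\mu$ belongs to a certain dense $G_\delta$ set of probability measures under weak convergence.*

**Remark 2.** These sets depend on the objects held fixed, including $(\lambda_n)$. Some restriction on $P$ is needed: if $Y\equiv1$ and $K>0$, then (2.3) shows that DWD never errs.

### 3.3 The distribution-free exponent and the role of $q$

**Theorem 3.** *Let $\epsilon\downarrow0$.*

1. *For every universal kernel,*
$$J^*(\epsilon)\ge\begin{cases}(3/8-o(1))\,\epsilon^2,&q\ge1,\\ (c-o(1))\,\epsilon^{1+1/q},&q<1,\end{cases}$$
*where $o(1)$ depends only on $q$ and $\epsilon$. In particular, $J^*$ is positive at every positive argument, and $R(\hat f_n)\to R^\star$ almost surely for every $P$.*
2. *For a Gaussian kernel on a set containing a line segment, $J^*(\epsilon)\sim3\epsilon^2/8$ if $q\ge1$, and $J^*(\epsilon)\asymp\epsilon^{1+1/q}$ if $q<1$.*

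**Remark 3.** Bahadur's argument supplies a benchmark. Let $m\equiv m_0>\epsilon$ under $P$ and $m\equiv-\delta$ under $Q$, with the same marginal. Under $Q$, any universally consistent rule predicts $-1$ on a set whose measure tends to one. Change measure by (A.2) below, and let $\delta\downarrow0$ and $m_0\downarrow\epsilon$. This gives
$$J^*(\epsilon)\le-\tfrac12\log(1-\epsilon^2)\sim\epsilon^2/2$$
for every such rule. Hence, for small $\epsilon$, Gaussian kernel DWD attains three quarters of this bound when $q\ge1$, and a vanishing fraction when $q<1$.

## 4 The Tail of the Estimation Error

The DWD loss is unbounded, so $\varepsilon_E$ is sensitive to rare inputs that the sample misses. Its tail is therefore heavier than that of the misclassification error.

**Theorem 4.**

1. *For every universal kernel, every $P$ and every $\epsilon>0$,*
$$\frac1{n\sqrt{\lambda_n}}\log\Pr(\varepsilon_E>\epsilon)\to-\infty.$$
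*In particular, $\varepsilon_E\to0$ almost surely.*
2. *For every sequence $\omega_n\to\infty$, there are a compact $\mathcal X\subset\mathbb R$, a universal kernel and a law $P$ such that $\Pr(\varepsilon_E\ge1/2)\ge\exp(-\omega_nn\sqrt{\lambda_n})$ for infinitely many $n$.*

## 5 Discussion

We have strengthened both convergence statements of Wang and Zou (2015) to tail bounds that are optimal under their assumptions. The standard DWD turns out to be the smallest power whose worst-case exponent is quadratic. For $q<1$, a few unusual labels in a nearly noiseless region can pay for many errors elsewhere.

The exponents are asymptotic, and the sample size at which they take effect depends on $P$ and $K$. Since $J$ is a lower limit, Theorem 2 asserts attainment along a subsequence. For a particular kernel and a regular design, $J$ may exceed $I$, and we do not compute it in that case.

The factor $3/4$ in Remark 3 comes from the loss. The proof of Theorem 1 applies unchanged to kernel logistic regression, with $c=1$ and $w(u)=1/(1+e^u)$. Take $t=1$ and $h=\log\{\eta/(1-\eta)\}$. Then $-\log\Psi$ is the divergence of the Bernoulli law with mean $w(-u)$ from the one with mean $\eta$. Letting $h\to\pm\infty$ when $\eta\in\{0,1\}$, we get
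$$\Lambda\le\max\{1,\sqrt{1-m^2}+\kappa|m|\}\le\sqrt{1+\kappa^2}.$$
Thus $\Gamma\le\sqrt{1-\epsilon^2}$, and logistic regression attains the benchmark with every universal kernel.

## Appendix: technical proofs

Write $P_n$ for the empirical measure and $B=\sup_xK(x,x)$. We use two standard facts. First, suppose $\ell(z,\cdot)$ is $C$-Lipschitz and $|\ell(z,0)|\le C$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$E\sup_{\|g\|\le r}\big|(P_n-P)\ell(z,g(x))\big|\le C(1+4r\sqrt B)/\sqrt n. \tag{A.1}$$
Second, if $Q^n(A_n)\to1$ and $\mathrm{KL}(Q\|P)<\infty$, the law of large numbers for the log-likelihood ratio gives
$$P^n(A_n)\ge\exp\{-n\,\mathrm{KL}(Q\|P)-o(n)\}. \tag{A.2}$$

Since $0<w\le1$ and $vw(v)\le1$, we have $S\le t+|h|$. Hence $\kappa|m|\le L\le e^{t+|h|}+\kappa$. Keeping only the terms with $yu=2$, we also have
$$L\ge\tfrac12\{\Psi(\eta,2;t,h)+\Psi(\eta,-2;t,h)\}\ge\min(\eta,1-\eta)\,e^{2w(2)t}\cosh(w(2)h). \tag{A.3}$$

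### Proof of Lemma 1

Take the inner product of (2.3) with $t\hat f_n/c-h$. The left side in the lemma equals $2\lambda_n(t\|\hat f_n\|^2/c-\langle\hat f_n,h\rangle)$. Now use $\|\hat f_n\|\le\lambda_n^{-1/2}$. ∎

### Proof of Lemma 2

**Part (1).** When $h,t,\kappa$ are bounded, $L$ is bounded and uniformly Lipschitz in $(\eta,h)$. At each $x$, choose the best value of $h$ among the first $k$ rationals. By dominated convergence, these simple functions approach $E\Lambda$. Lusin's theorem replaces them by continuous functions with the same bound, and universality replaces those by members of $\mathcal H_K$.

**Part (2).** The function $\Gamma(P,\cdot)$ is an infimum of nonincreasing affine functions, so it is nonincreasing and concave. The remaining claims follow from $\Lambda\ge\kappa|m|$ and $\Lambda(\eta;0,\kappa)\le1+\kappa|m|$.

**Part (3).** Only pairs $(t,\kappa)$ with $E\Lambda-\kappa\epsilon\le1$ matter. They satisfy $\kappa\le1/(\bar m-\epsilon)$, and (A.3) then bounds $t$. Such bounds hold uniformly for $P_j$ with $j$ large.

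For these $(t,\kappa)$, the functions $\Lambda(\cdot;t,\kappa)$ are uniformly bounded. They are also uniformly Lipschitz on compact subsets of $(0,1)$, where (A.3) confines $h$ to a bounded set. Their expectations therefore converge uniformly in $(t,\kappa)$. ∎

### Proof of Theorem 1

Fix $t,\kappa\ge0$ and $h\in\mathcal H_K$, and put $\gamma=EL(\eta(X),h(X);t,\kappa)-\kappa\epsilon$. For $g\in\mathcal H_K$, write
$$s_g(x,y)=S(y,g(x);t,h(x)),\qquad G(g)=Pe^{s_g}.$$
Let $\hat g=\hat f_n/c$ and $A_n=\{R(\hat f_n)-R^\star\ge\epsilon\}$. By (2.1), $G(\hat g)\le\gamma$ on $A_n$. If $\gamma\le0$, then $A_n$ is empty. Otherwise, by Lemma 2(1), it suffices to show that $\limsup\Pr(A_n)^{1/n}\le\gamma$.

Both $w(v)$ and $vw(v)$ are Lipschitz. Hence there is a $C>0$ such that $s_g\le C$ and both $s_g$ and $e^{s_g}$ are $C$-Lipschitz in $g(x)$. Fix $\delta>0$, and let $r=1/(c\sqrt{\lambda_n})=o(\sqrt n)$. By (A.1), for large $n$ there are $n$ *deterministic* reference pairs whose empirical measure $P_n^\circ$ satisfies
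$$\sup_{\|g\|\le2r}|P_n^\circ e^{s_g}-G(g)|\le\delta.$$
List the training inputs and the reference inputs together as $x_1,\dots,x_{2n}$.

Start from $g=0$. While some $j$ has $|\hat g(x_j)-g(x_j)|>\delta$, add $\pm(\delta/B)K(x_j,\cdot)$ to $g$, using the sign of $\hat g(x_j)-g(x_j)$. Each step lowers $\|\hat g-g\|^2$ by at least $\delta^2/B$. The procedure therefore stops within $k=\lceil Br^2/\delta^2\rceil=o(n)$ steps, at a function
$$g_a=\frac\delta B\sum_{j=1}^{2n}a_jK(x_j,\cdot),\qquad a\in\mathbb Z^{2n},\quad\sum_j|a_j|\le k.$$
This function has norm at most $2r$ and is within $\delta$ of $\hat g$ at all $2n$ points. Thus, on $A_n$ and for large $n$, the reference sample and Lemma 1 give
$$G(g_a)\le\gamma':=\gamma+(C+2)\delta,\qquad P_ns_{g_a}\ge-(C+1)\delta. \tag{A.4}$$

Now fix $a$, and condition on the $k'\le k$ training pairs with $a_j\ne0$. Then $g_a$ is fixed, and the other pairs are independent with law $P$. By Markov's inequality, (A.4) has probability at most
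$$e^{(C+1)\delta n+Ck}(\gamma')^{n-k'}.$$
There are at most $\binom{4n+k}{k}=e^{o(n)}$ vectors $a$. Hence $\limsup\Pr(A_n)^{1/n}\le e^{(C+1)\delta}\gamma'$. Let $\delta\downarrow0$. ∎

### Proof of Lemma 3

Abbreviate $S=S(Y,U;t,h(X))$.

**Part (1).** For bounded $h$, (3.1) gives $E_QS\ge0$. By Jensen's inequality,
$$EL-\kappa\epsilon\ge E_{P^*}e^S\ge\exp\{E_QS-\mathrm{KL}(Q\|P^*)\}\ge e^{-\mathrm{KL}(Q\|P^*)}.$$
Apply Lemma 2(1).

**Part (2).** By Lemma 2(2), we may decrease $\epsilon$ slightly and assume $\epsilon'<\epsilon<\bar m$. The extensions $\nu$ of $P$ form a convex set. On this set, both
$$F(\nu;t,h)=E_\nu e^S\qquad\text{and}\qquad e_\nu=E_\nu[|m|1\{mU<0\}]$$
are affine. Some $\nu$ has $e_\nu>\epsilon$, so Lagrange duality with one constraint gives, for fixed $t$ and bounded $h$,
$$\sup_{e_\nu>\epsilon}F(\nu;t,h)=\min_{\kappa\ge0}\Big[\sup_\nu\{F(\nu;t,h)+\kappa e_\nu\}-\kappa\epsilon\Big]\ge\Gamma(P,\epsilon). \tag{A.5}$$
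Here the inner supremum equals $EL$. To see this, choose $U$ as the best of the first $k$ rationals and let $k\to\infty$. Continuity of $\Psi$ in $u$ makes the strict inequality in $e_\nu$ immaterial.

Let $\nu_0$ make $U$ uniform on $\{-2,2\}$ and independent of $(X,Y)$. Put $\nu^\delta=(1-\delta)\nu+\delta\nu_0$, where $\delta>0$ satisfies $(1-\delta)\epsilon>\epsilon'$ and $(1-\delta)\Gamma(P,\epsilon)>\gamma$.

By (A.3), there is a $T$ such that $F(\nu^\delta;t,h)>1=F(\nu^\delta;0,0)$ whenever $t>T$. There is also an $H$ such that, for $t\le T$, replacing $h(x)$ by $0$ wherever $|h(x)|>H$ does not increase $F$. Neither constant depends on $\nu$. We may therefore minimize over
$$[0,T]\times\{h:\|h\|_\infty\le H\}\subset\mathbb R\times L_2(\mu).$$
This set is convex and weakly compact. On it $F$ is convex and continuous, hence weakly lower semicontinuous. Since $F$ is affine in $\nu$, the minimax theorem of Fan (1953) allows us to exchange the minimum and the supremum. By (A.5), some $\nu$ with $e_\nu>\epsilon$ has
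$$Z:=\min_{t,h}F(\nu^\delta;t,h)>\gamma.$$

Take $P^*=\nu^\delta$, let $(t,h)$ be a minimizer, and define $dQ=Z^{-1}e^SdP^*$. This density is bounded above and away from zero. Differentiating in $h$ and $t$ yields (3.1) and $t\rho=0$. Thus $E_QS=0$, and $\mathrm{KL}(Q\|P^*)=-\log Z$.

It remains to prove (3.2). Let $D(v,v')=V(v)-V(v')-V'(v')(v-v')\ge0$. By (3.1),
$$\Phi(b,a)-\Phi(0,1)=E_QD\big(Y(b+acU),cYU\big)+\rho(a-1)^2.$$
The convex function $D(\cdot,2c)$ vanishes only at $2c$. On each of the events $(U,Y)=\pm(2,1)$, the law $Q$ has a density in $x$ that is bounded below with respect to $\mu$. So if $\Phi(b_k,a_k)\to\Phi(0,1)$, then $2ca_k\pm b_k\to2c$ in $\mu$-measure. Hence $b_k+a_kcU\to cU$ in $P^*$-measure.

Any $f_k$ that is uniformly $o(1)$-close to $b_k+a_kcU$ then has $\liminf e(f_k)\ge e_{\nu^\delta}>\epsilon'$. Therefore (3.2) holds for some $\tau>0$. ∎

### Proof of Theorem 2

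By Theorem 1, (2.1) and Lemma 2(2), it suffices to show the following. For all rationals $0<\epsilon'<\epsilon$ and $0<\gamma<\Gamma(P,\epsilon)$, the inequality
$$\Pr\{e(\hat f_n)>\epsilon'\}>\gamma^n \tag{A.6}$$
holds for infinitely many $n$.

We first note that, for fixed $n$ and on any compact input space, this probability is lower semicontinuous jointly in the kernel and in the law of $(X,m(X))$. Indeed, along a convergent sequence, Skorokhod's representation lets the samples converge almost surely. The coefficients in (2.3) are bounded, and every limit of the fits solves the limiting equation. By uniqueness, the fits converge uniformly. Fatou's lemma, applied first to $e$ and then to the probability, proves the claim.

**Part (1).** The continuous kernels form a complete metric space. Universal kernels are dense, because we can add a small multiple of a Gaussian kernel. They also form a $G_\delta$ set. For fixed $g\in C(\mathcal X)$ and $k$, the existence of a finite sum $\sum a_iK(x_i,\cdot)$ within distance less than $1/k$ of $g$ is an open condition, and $C(\mathcal X)$ is separable.

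Assume first that $\eta$ is bounded away from $0$ and $1$. The kernels satisfying (A.6) for some $n\ge n_0$ form an open set. By Baire's theorem, we need only show that this set is dense.

Fix a kernel $K_0$, and take $P^*,Q$ from Lemma 3(2), with $|U|\le M$. On $\mathcal X\times[-M,M]$, consider the kernel
$$K_0(x,x')+\theta_nuu',\qquad \theta_n=\frac{c^2\lambda_n}{\rho+\sqrt{\lambda_n}}\le\sqrt{\lambda_n}.$$
Its DWD fit has the form $\hat b(x)+\hat acu$, with penalty $\lambda_n\|\hat b\|^2+(\rho+\sqrt{\lambda_n})\hat a^2$. Suppose the sample is drawn from $Q$. Comparison with the function $cu$, together with (A.1), gives $\Phi(\hat b,\hat a)\le\Phi(0,1)+o(1)$ in probability. By (3.2) and (A.2), inequality (A.6) then holds under $P^*$ for all large $n$. Fix such an $n$.

Since $\mu$ is nonatomic, there are continuous $\phi_j:\mathcal X\to[-M,M]$ such that
$$(X,\phi_j(X),m(X))\to(X,U,m(X))\quad\text{in law}.$$
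To construct them, partition $\mathcal X$ into sets on which $(x,m(x))$ varies little. Split each set in the proportions given by the conditional law of $U$, and apply Lusin's theorem.

By (2.3), the fit for the kernel $K_0+\theta_n\phi_j\otimes\phi_j$ is the extended fit with every input $x$ replaced by $(x,\phi_j(x))$. By semicontinuity, this kernel satisfies (A.6) for large $j$. Its distance from $K_0$ is at most $M^2\sqrt{\lambda_n}$, which proves density.

For general $\eta$, let $P_j$ be $P$ conditioned on $A_j=\{1/j\le\eta\le1-1/j\}$, and intersect the sets of kernels obtained for the $P_j$. Let $\epsilon<\epsilon_1<\bar m$. Requiring the whole sample to lie in $A_j$ gives, for large $j$,
$$e^{-J(P,\epsilon)}\ge\mu(A_j)\,\Gamma(P_j,\epsilon_1).$$
Let $j\to\infty$ and then $\epsilon_1\downarrow\epsilon$, using Lemma 2.

**Part (2).** Fix also a rational $\gamma_1>\gamma$. Consider the set of marginals for which either $\Gamma(P,\epsilon)<\gamma_1$, or (A.6) holds for some $n\ge n_0$. This set is open, by Lemma 2(1) with continuous $h$ and by semicontinuity. By Baire's theorem, it suffices to prove that each such set is dense.

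So let $\mu_0$ have finitely many atoms $x_1,\dots,x_l\in(0,1)$ and satisfy $\Gamma\ge\gamma_1$. We construct nearby marginals that satisfy (A.6). Apply Lemma 3(2) with some $\epsilon''\in(\epsilon',\epsilon)$ in place of $\epsilon'$, and let $|U|\le M$. Take a small $\zeta>0$, and put $\rho'=\rho+\zeta$.

*Step 1: a zero of high order ties the slopes together.* The idea resembles the flat limit of Driscoll and Fornberg (2002). The Gaussian RKHS consists of the functions $e^{-\sigma x^2}\sum F_kx^k$ with finite squared norm $\sum F_k^2k!/(2\sigma)^k$ (Steinwart and Christmann, 2008, Section 4.4). A function that vanishes to order $N$ at $0$ can thus be written as
$$g(x)=C_Ne^{-\sigma x^2}x^NA(x),\qquad A(x)=\sum_kA_kx^k,\qquad\|g\|^2=\sum_k\beta_kA_k^2,$$
where $C_N$ is a constant and $\beta_k=(2\sigma)^{l-k}(N+k)!/(N+l)!$. We have $\beta_l=1$ and $\beta_k\ge(N/2\sigma)^{k-l}$ for $k>l$. For $k<l$, we have $\beta_k\to0$ as $N\to\infty$.

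Let $\pi(x)=\prod_j(x-x_j)$, and let $g_0$ be the function with $A=\pi$, divided by its norm. That norm tends to $1$.

Suppose $\|g\|\le1$ and $g(x_j)=0$ for all $j$. By Cauchy–Schwarz, $\sum_{k>l}k|A_k|\to0$ uniformly in $g$. The polynomial $\sum_{k\le l}A_kx^k-A_l\pi(x)$ has degree below $l$ and is $o(1)$ at $l$ fixed points, so its coefficients are $o(1)$. Hence $A'(x_j)=A_l\pi'(x_j)+o(1)$. We can therefore fix $N$ such that every such $g$ satisfies
$$\Big|\frac{g'(x_j)}{g_0'(x_j)}-A_l\Big|\le\frac{\zeta\sqrt{\rho'}}M\quad\text{for all }j,\qquad|A_l|\le\|g\|. \tag{A.7}$$

*Step 2: the design.* Let $s_n=\lambda_n^{1/(2N)}$. The marginal $\mu_n$ puts mass $\zeta/N$ at each auxiliary point $s_n,2s_n,\dots,Ns_n$. It puts mass $(1-\zeta)P^*(X=x_j,U=u)$ at
$$x_{j,u}=x_j+\sqrt{\lambda_n/\rho'}\;cu/g_0'(x_j).$$
Then $\mu_n\to(1-\zeta)\mu_0+\zeta\delta_0$.

Choose empirical distributions whose frequencies converge to $(1-\zeta)Q$ on the pairs $(x_{j,u},y)$, and to the limiting true probabilities on the auxiliary pairs. On an alphabet of size $d$, an empirical distribution has probability at least $(n+1)^{-d}e^{-n\mathrm{KL}}$ (Cover and Thomas, 2006, Theorem 11.1.4). Since $\eta$ is continuous, the divergences here tend to $(1-\zeta)\mathrm{KL}(Q\|P^*)$. These samples therefore have probability above $\gamma^n$ for large $n$.

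*Step 3: the fit on these samples.* Both labels occur at every atom with frequency bounded below, so $\hat f_n$ is bounded on the atoms. Put $g_n=\sqrt{\lambda_n}\hat f_n$, so that $\|g_n\|\le1$. Taylor's formula gives
$$\hat f_n(x_{j,u})=\hat f_n(x_j)+\frac{cu\,g_n'(x_j)}{\sqrt{\rho'}\,g_0'(x_j)}+O(\sqrt{\lambda_n}).$$
From any subsequence, we can thus extract one along which $\hat f_n(x_j)\to b(x_j)$ and $g_n\to g$ weakly. The derivatives of $g_n$ then converge uniformly on $[0,1]$, and $g(x_j)=0$.

The divided differences of $g_n$ of order below $N$ on the auxiliary points are $O(\sqrt{\lambda_n}s_n^{1-N})=o(1)$. So $g$ vanishes to order $N$ at $0$, and (A.7) applies. Put $a=A_l/\sqrt{\rho'}$ and $f(x_j,u)=\lim\hat f_n(x_{j,u})$. Then
$$|f-b-acu|\le\zeta,\qquad\rho a^2\le\|g\|^2.$$

As a competitor in (2.2), take $\sqrt{\rho'/\lambda_n}\,g_0$ with its factor $x^N$ replaced by $\prod_{i\le N}(x-is_n)$. This function vanishes at the auxiliary points and tends to $cu$ at $x_{j,u}$. Its penalty tends to $\rho'$. Hence
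$$(1-\zeta)E_QV(Yf)+\|g\|^2\le(1-\zeta)E_QV(cYU)+\zeta+\rho'.$$
It follows that $\Phi(b,a)\le\Phi(0,1)+O(\zeta)$, with a constant depending only on $\rho$. For small $\zeta$, (3.2) gives $e(f)>\epsilon''$. Under $\mu_n$, we therefore have $\liminf e(\hat f_n)\ge(1-\zeta)\epsilon''>\epsilon'$. This proves (A.6) for marginals arbitrarily close to $\mu_0$. ∎

### Proof of Theorem 3

**Part (1).** We show that, as $t\downarrow0$,
$$\sup_\eta\Lambda(\eta;t,t)\le1+(1+o(1))\max\Big\{\frac23t^2,\frac{t^{q+1}}{q+1}\Big\}. \tag{A.8}$$
The stated bounds then follow from Theorem 1, with $t=3\epsilon/4$ if $q\ge1$ and $t=\epsilon^{1/q}$ if $q<1$. Monotonicity in $\epsilon$ and the Borel–Cantelli lemma give the remaining claims.

By symmetry, assume $m\ge0$. Write $\bar\eta=1-\eta$ and $\psi(z)=\cosh z-m\sinh z$. We always choose $h\ge0$. Then $\Psi$ is increasing in $u$ on $(-\infty,-1]$, and it equals the convex function $\psi(h-tu)$ on $[-1,1]$. It thus suffices to bound
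$$\psi(h)+tm,\qquad\psi(h+t)+tm,\qquad\sup_{u\ge1}\Psi.$$
If $u\ge1$ and $z=tu-h\ge0$, the inequalities $e^x-1\le xe^x$ and $1-e^{-z}\ge z/(1+z)$ give
$$\Psi-1\le z\Big[\eta w(u)e^{zw(u)}-\frac{\bar\eta}{1+z}\Big]. \tag{A.9}$$

*Case $m\le2t$.* Take $h=m/2$. Up to $O(t^4)$,
$$\psi(h)+tm-1=tm-\tfrac38m^2\le\tfrac23t^2,$$
$$\psi(h+t)+tm-1=\psi(h-t)-1=\tfrac12t^2+\tfrac12tm-\tfrac38m^2\le\tfrac23t^2.$$
For $1\le u\le1+\sqrt t$, we have $\Psi\le\psi(h-tu)=\psi(h-t)+O(t^{5/2})$. For larger $u$, we have
$$zw(u)\le t,\qquad w(u)(1+z)\le(1+t)(1+\sqrt t)^{-q},\qquad \eta/\bar\eta=1+O(t).$$
So (A.9) gives $\Psi\le1$ for small $t$.

*Case $m>2t$.* Take $h=ta$, where $a=\min\{(\eta/\bar\eta)^{1/(q+1)},1/t\}$. Assume $t\le\min(q,e^{-2})$. Then
$$h+2t\le\max\{2m,\log a\}\le\log(\eta/\bar\eta).$$
For $a\le2$, the first inequality follows from $m>2t$. For $2\le a\le1/t$, it follows from $2ta\le\log a$, which holds at both endpoints and hence throughout by concavity.

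The function $\psi$ is convex and symmetric about $\frac12\log(\eta/\bar\eta)$; when $\eta=1$, it is decreasing. Hence
$$\max\{\psi(h),\psi(h+t)\}+tm\le\psi(t)+tm\le\cosh t.$$

For $1\le u\le a$, put $z'=t(a-u)$. Then $z'\le\log(a/u)$. Since $\bar\eta\le\eta w(a)$, concavity of $1-e^{-x}$ gives
$$\Psi-1\le(1-e^{-z'})\{\bar\eta e^{z'}-\eta w(u)\}\le0.$$

For $u\ge a$, there are two possibilities. If $\bar\eta=\eta w(a)$, then $1+z\le u/a$ and $zw(u)\le t\log(u/a)\le q\log(u/a)$, so (A.9) gives $\Psi\le1$. Otherwise $h=1$, and Bernoulli's inequality gives
$$\log\Psi\le(tu-1)u^{-q-1}\le t^{q+1}/(q+1).$$
This proves (A.8).

**Part (2).** We apply Lemma 3(1) to laws under which $\eta$ takes two values. Each value defines a component. The law $Q$ changes only the conditional law of $Y$ given $(X,U)$. Within a component, call $E_Q[Yw(YU)U]$ the *gain*, $m\Pr(U\le0)$ the *error*, and the divergence the *cost*. Each of the following three components has $E_Q[Yw(YU)]=0$.

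* **(a)** Let $m=b\in(0,1/3)$. Let $U$ be uniform on $\{0,u_b\}$, where $w(u_b)=(1-3b)/(1+b)$, and leave the labels unchanged. The gain is $-bu_b/2$, the error is $b/2$, and the cost is $0$.
* **(b)** Let $m=d/2$. With probability $1/3$, let $U=1$ and give $Y$ mean $d$ under $Q$. Otherwise, let $U=-1$ and give $Y$ mean $-d/2$. The gain is $2d/3$, the error is $d/3$, and the cost is $(3/8+o(1))d^2$ as $d\to0$.
* **(c)** For large $G$, let $\bar\eta=\{w(G)+w(2G)\}/\{1+w(G)\}$, and let $U$ be uniform on $\{G,2G\}$. Under $Q$, the labels are unchanged at $G$ and equal to $+1$ at $2G$. The gain is $2^{-q-2}G^{-q}$, and the cost is $-\frac12\log\eta=O(G^{-q-1})$.

Mix (b) with (a), taking $b=\sqrt d$ and choosing the weights so that the total gain is zero. The weight of (a) is $O(\sqrt d)$, and $u_b\to1$. The total error is therefore $(1+o(1))d$, and the total cost is $(3/8+o(1))d^2$.

Alternatively, mix (c) with (a) for $b=1/5$, again with total gain zero. The error is of order $G^{-q}$, and the cost is $O(G^{-q-1})$.

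Choose $d$ or $G$ so that the error just exceeds $\epsilon$. We obtain laws $P_0$ with $\epsilon<\bar m$ and
$$I(P_0,\epsilon)\le(3/8+o(1))\epsilon^2\qquad\text{or}\qquad I(P_0,\epsilon)=O(\epsilon^{1+1/q}),$$
respectively.

Identify the segment with $[0,1]$; the kernel restricted to it is again Gaussian. Place the two components at the endpoints, and let $\eta$ be affine in between. Approximate this marginal by marginals from Theorem 2(2). Lemma 2(3) then gives $J^*(\epsilon)\le I(P_0,\epsilon)$. ∎

### Proof of Theorem 4

**Part (1).** Write $\mathcal E_K=\inf_{\mathcal H_K}\mathcal E$. Fix $0<\delta\le\epsilon/16$, and choose $M>0$ with $V(M)\le\delta$. Split $V=V_0+T$, where $T(v)=(-v-M)_+$. Then $V_0$ is bounded and Lipschitz. The truncation of any $f\in\mathcal H_K$ at $\pm M$ is continuous, so universality gives $PV_0(yf)\ge\mathcal E_K-\delta$.

Choose $f_0\in\mathcal H_K$ with $\mathcal E(f_0)\le\mathcal E_K+\delta$. By (A.1) and the bounded differences inequality, the following two statements hold outside an event of probability $e^{-C_\delta n}$ for large $n$:

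* $|(P_n-P)V_0(yf)|\le\delta$ whenever $\lambda_n\|f\|^2\le1$;
* the objective (2.2) at $f_0$ is at most $\mathcal E_K+2\delta$.

Together they imply
$$P_nT(y\hat f_n)+\lambda_n\|\hat f_n\|^2\le4\delta,\qquad\varepsilon_E\le3\delta+PT(y\hat f_n).$$
If moreover $\varepsilon_E>\epsilon$, shrink $\hat f_n$ toward $0$ until $PT=\epsilon/2$. This does not increase $P_nT$. Hence
$$W:=\sup\big\{n(P-P_n)T(yf):\ \lambda_n\|f\|^2\le4\delta,\ PT(yf)=\epsilon/2\big\}\ge n\epsilon/4.$$

The functions in this class take values in $[0,b]$, where $b=\sqrt{4\delta B/\lambda_n}$. Their variances are at most $b\epsilon/2$, and $EW=o(n)$ by (A.1). The inequality of Bousquet (2002) states that
$$\Pr(W\ge EW+x)\le\exp\Big\{-\frac{x^2}{2(nb\epsilon/2+2bEW)+2bx/3}\Big\}.$$
Taking $x=n\epsilon/8$, we obtain for large $n$
$$\Pr(\varepsilon_E>\epsilon)\le e^{-C_\delta n}+\exp\Big\{-\frac{\epsilon\,n\sqrt{\lambda_n}}{204\sqrt{\delta B}}\Big\}.$$
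Since $\delta$ is arbitrary and $\lambda_n\to0$, the limit follows. Almost sure convergence holds because $n\sqrt{\lambda_n}\ge\sqrt n$ eventually.

**Part (2).** Let $\mathcal X=\{0\}\cup\{\pm1/k:k\ge2\}$. For a rapidly increasing sequence $n_k$, put $r_k=2^{-k}\lambda_{n_k}^{-1/2}$ and $p_k=1/(cr_k)$. We may assume $p_k\le2^{-k-1}$.

Give mass $2^{-k-1}$ to $1/k$ and mass $p_k$ to $-1/k$, all with label $+1$. Give the remaining mass, which is at least $1/2$, to $0$ with label $-1$. Put $\phi_k=1_{\{1/k\}}-r_k1_{\{-1/k\}}$ and
$$K=1+\sum_{k\ge2}\Big[2^{k+3}\lambda_{n_k}\,\phi_k\otimes\phi_k+2^{-k}\,1_{\{-1/k\}}\otimes1_{\{-1/k\}}\Big].$$
The series converges uniformly. The RKHS contains every function that is constant near $0$, so $K$ is universal. The labels are deterministic, so $\mathcal E_K=0$ by Lusin's theorem.

Let $n=n_k$. Suppose the sample misses $-1/k$ and contains $1/k$ with frequency at least $2^{-k-2}$. If $n_k$ is large enough, this event has probability at least
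$$\tfrac12(1-p_k)^n\ge\tfrac12\exp(-2^{k+1}n\sqrt{\lambda_n}/c)\ge\exp(-\omega_nn\sqrt{\lambda_n}).$$
On this event, put $\beta=\hat f_n(0)$. Equation (2.3) gives
$$\hat f_n(1/k)=\beta+\alpha,\qquad\hat f_n(-1/k)=\beta-r_k\alpha,\qquad\alpha\ge w\big((\beta+\alpha)/c\big).$$
If $\beta\ge0$, the point $0$ contributes at least $1/2$ to $\mathcal E(\hat f_n)$. If $\beta<0$, the last inequality forces $\alpha\ge c$, and the point $-1/k$ contributes at least $p_kcr_k=1$. In both cases $\varepsilon_E\ge1/2$. ∎
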